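# Recombined Monte Carlo for networks with loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic models on networks with loops are commonly solved by Monte Carlo sampling, whose cost grows as the inverse square of the error $\varepsilon$. Here we lower this exponent by a fixed amount. We splice independent samples so that every combination counts as a new sample, and we sum the combinations by fast matrix multiplication. For any pairwise model with finitely many states, on any network and at any temperature, this matches the accuracy of $N$-sample importance sampling from a product distribution in time $N^{0.791}$, times a polynomial in the size of the model. The limiting exponent, one third of the matrix multiplication exponent, is optimal under the standard clique hypothesis. We then treat the zero-field Ising model on $n$ nodes with couplings $J_{ij}$ of either sign, assuming that the non-backtracking matrix weighted by $|\tanh J_{ij}|$ has spectral radius below one. We compute its log-partition function and entropy to additive error $\varepsilon$ in time $n^{1.791}\varepsilon^{-1.582}$, times a polynomial in the largest degree, the largest coupling, and the belief propagation susceptibility. At bounded degree this improves on the quadratic cost of simulated annealing by the same power at every temperature above the tree uniqueness threshold.

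## I. Introduction

Spin systems, graphical models, and many other models on networks are solved by evaluating sums over exponentially many states. On a tree, belief propagation does this exactly. When the network has loops and a controlled error is required, the usual recourse is Monte Carlo sampling.

Monte Carlo converges slowly. An error $\varepsilon$ requires of order $\varepsilon^{-2}$ samples. Even when samples can be drawn in nearly linear time, simulated annealing needs time of about $(n/\varepsilon)^2$ to find the partition function of an $n$-node system [1, 2].

Several ways around this cost are known. Deterministic methods based on correlation decay or complex zeros [3, 4] are fast at very high temperature, but their exponents diverge as the uniqueness threshold is approached. Anand *et al.* [5] asked when subquadratic time is possible. They achieved it for the hard-core model at low fugacity, and for planar networks of quadratic growth under strong spatial mixing. Chen *et al.* [6] obtained time $n^{2-\delta}$ for a range of spin systems, with $\delta$ depending on the degree and the model parameters. We know of no published method whose saving in the exponent stays bounded away from zero across the uniqueness region of the Ising model on general networks.

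Our starting point is a remark of Kirkley, Cantwell, and Newman [7]. Their message passing method for networks with loops samples each neighborhood separately. They point out that $k$ samples in each of $r$ neighborhoods represent $k^r$ states of the network, and they describe this number as an effective sample size. In the sense of variance it is not one. If a function is averaged over all combinations of $k$ samples from each of $r$ independent groups of variables, the variance is at least $1/k$ times that of its conditional mean given any one group [8, 9]. In general, the square-root law therefore survives.

In this paper we show that a correction makes the remark literally true: the variance falls as $k^{-r}$. For pairwise interactions and $r=3$, moreover, the $k^3$ combinations can be summed with far fewer than $k^3$ operations. This accelerates importance sampling from a product distribution for every finite pairwise model, by an amount that is optimal under the clique hypothesis.

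On a large network the variance of such importance sampling is usually exponential in $n$, so a further step is needed to obtain a polynomial algorithm. We supply it for the example studied in Ref. [7], the zero-field Ising model, whenever standard belief propagation with the absolute values of the couplings is stable at its trivial fixed point. We write the correlations exactly as signed sums over non-backtracking walks and show that the signs have the pairwise structure our method needs. No assumption is made about the number or length of the loops.

## II. Materials and Methods

### A. Model description

Let $G$ be a simple network with $n$ nodes, $m$ edges, and maximum degree $\Delta$. Each node carries a spin $s_i$ with $q$ possible values. We write the partition function of a pairwise model as

$$
Z=\sum_{\mathbf s} f(\mathbf s)\prod_i\pi_i(s_i),\qquad
f(\mathbf s)=\prod_i\phi_i(s_i)\prod_{(i,j)}\psi_{ij}(s_i,s_j), \tag{1}
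$$

where the $\pi_i$ are probability distributions and the other factors are real. Any strictly positive $\pi_i$ can be used, by adjusting $\phi_i$. The messages of Ref. [7] are ratios of such sums, with the incoming messages in the role of the $\pi_i$.

If $f$ has variance $\sigma^2$ under $\prod_i\pi_i$, importance sampling needs $N=(\sigma/\varepsilon)^2$ samples to reach root-mean-square error $\varepsilon$.

The zero-field Ising model has $s_i=\pm1$ and weight $\exp\sum_{(i,j)}J_{ij}s_is_j$, with the temperature absorbed into the couplings. Put $\tau_e=\tanh J_e$. For directed edges $e=(i\to j)$ and $e'=(j\to l)$ with $l\neq i$, let $B_{ee'}=|\tau_{e'}|$, and let all other entries be zero. For a ferromagnet, $B$ is the Jacobian of standard belief propagation at the trivial fixed point [7].

Define

$$
h=\sum_{j\ge0}B^j\mathbf 1, \tag{2}
$$

and let $\chi$ be a known upper bound on the entries of $h$. We call $\chi$ the *belief propagation susceptibility*. A finite $\chi$ exists exactly when $B$ has spectral radius below one. In the tree uniqueness region,

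$$
(\Delta-1)\max_e|\tau_e|\le1-\eta,\qquad \eta>0, \tag{3}
$$

we may take $\chi=1/\eta$.

Let $\omega$ be the exponent of matrix multiplication, and fix $\omega_0$ with $\omega<\omega_0\le3$. The value $\omega_0=2.372$ is allowed [10]. Running times count arithmetic operations, comparisons, evaluations of elementary functions, and uniform random draws. Implied constants may depend on $\omega_0$.

### B. Recombination equations

Let $f$ be any square-integrable function of $L$ independent variables. Let $E_t$ be the operator that averages over the $t$th variable, and put $D_t=1-E_t$.

Take $r$ independent samples $x^1,\dots,x^r$ of the whole vector of variables. For cut points $1\le t_1<\dots<t_p\le L$, with $p<r$, define the *splice* $x[t_1,\dots,t_p]$ as follows. It takes coordinates up to $t_1$ from $x^1$, those in $(t_1,t_2]$ from $x^2$, and so on, with those after $t_p$ coming from $x^{p+1}$. Set

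$$
\Phi(x^1,\dots,x^r)=\sum_{p=0}^{r-1}(-1)^p\sum_{t_1<\dots<t_p}\bigl(D_{t_1}\cdots D_{t_p}f\bigr)\bigl(x[t_1,\dots,t_p]\bigr). \tag{4}
$$

The term $p=0$ is the ordinary estimate $f(x^1)$. Each other term needs exact averages over at most $r-1$ variables.

Now draw $k$ independent samples for each of the $r$ arguments, and let $\widehat Z$ be the average of $\Phi$ over all $k^r$ combinations.

**Lemma 1.** *The estimate $\widehat Z$ has mean $\mathbb Ef$, and*

$$
\operatorname{Var}\widehat Z\le\binom{L-1}{r-1}\frac{\operatorname{Var}f}{k^r}. \tag{5}
$$

*Proof.* We use Hoeffding's orthogonal decomposition [8],

$$
f=\sum_{S\subseteq\{1,\dots,L\}}f_S,\qquad f_S=\prod_{t\in S}D_t\prod_{t\notin S}E_t\,f .
$$

The component $f_S$ depends only on the variables in $S$ and has mean zero in each of them. Equation (4) is linear in $f$ and leaves the constant $f_\emptyset=\mathbb Ef$ unchanged.

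Take $S\ne\emptyset$. Then $D_tf_S$ equals $f_S$ for $t\in S$ and vanishes otherwise, so only cut points in $S$ contribute. Let $A_p$ be the sum, over all divisions of $S$ into $p+1$ nonempty consecutive runs, of $f_S$ with the $i$th run read from $x^i$.

For $p\ge1$, the cuts with $t_p<\max S$ contribute $A_p$ to the inner sum in Eq. (4), and those with $t_p=\max S$ contribute $A_{p-1}$. The term $p=0$ is $A_0$. The alternating sum therefore collapses to $(-1)^{r-1}A_{r-1}$.

Thus $\widehat Z-\mathbb Ef$ is $\pm k^{-r}$ times a sum of terms, one for each choice of $S$, of a division into $r$ runs, and of a sample for each run. Since every run is nonempty, different terms depend on different sets of the underlying independent variables. Each term has mean zero in each of its variables, so the terms are orthogonal. Hence

$$
\operatorname{Var}\widehat Z=k^{-r}\sum_{S\neq\emptyset}\binom{|S|-1}{r-1}\mathbb Ef_S^2,
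$$

which gives Eq. (5). ∎

### C. Implementation

Lemma 1 saves nothing if the combinations are evaluated one by one. From now on we take $r=3$ and use the pairwise form of Eq. (1).

Fix two cut points. Expanding $D_{t_1}D_{t_2}$ gives a linear combination of at most $(q+1)^2$ values of $f$. In each of them, every spin is either fixed or read from one of the three samples. A factor of $f$ involves at most two spins, and hence at most two samples. If $a,b,c$ index the three samples, we can therefore collect the factors in the form $X_{ab}Y_{bc}W_{ca}$. The sum over combinations is

$$
\sum_{a,b,c}X_{ab}Y_{bc}W_{ca}=\operatorname{Tr}(XYW). \tag{6}
$$

Building these $k\times k$ matrices takes $O(n^2k^2)$ operations, and the trace takes $O(k^{\omega_0})$. The terms of Eq. (4) with fewer than two cuts involve at most $k^2$ combinations and are summed directly. The total cost of $\widehat Z$ is

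$$
O\bigl(n^4q^2k^{\omega_0}\bigr). \tag{7}
$$

### D. Ising model calculations

For the Ising model we apply recombination to the steps of a random walk. Fix distinct nodes $u,v$, and write $\tau^\gamma$ for the product of the $\tau_e$ along a walk $\gamma$. Linearized belief propagation approximates $\langle s_us_v\rangle$ by the sum of $\tau^\gamma$ over non-backtracking walks from $u$ to $v$ [11]. We make this exact by giving each walk a coefficient $0$ or $\pm1$.

Construct a network $G^*$ as follows. Attach a new leaf $u^*$ to $u$ and a new leaf $v^*$ to $v$. Then replace each original node by a path with one node, or *port*, for each incident edge, in a fixed order. Original edges keep their weights $\tau_e$, and all new edges have weight 1.

The network $G^*$ has maximum degree at most three. Any two ports of the same node are joined by a unique route along its path. Non-backtracking walks from $u$ to $v$ in $G$ therefore correspond one-to-one to non-backtracking walks from $u^*$ to $v^*$ in $G^*$, which we call their *lifts*.

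Follow a lift $y_0,y_1,\dots$ while keeping a stack, initially $(y_0)$. On arrival at $y_i$, do the following.

- If $y_i$ is not on the stack, push it and set $z_i=1$.
- If $y_i$ is on the stack, the walk *closes a loop*. Set $z_i=-1$ if $y_{i+1}$ is the node directly above $y_i$ on the stack, and $z_i=0$ otherwise. Then pop all nodes above $y_i$.

The stack is the loop erasure of the walk so far. The last step, into $v^*$, never closes a loop. Put $\zeta(\gamma)=\prod_iz_i$.

**Lemma 2.** *If $B$ has spectral radius below one, then*

$$
\langle s_us_v\rangle=\sum_{\gamma}\zeta(\gamma)\,\tau^\gamma, \tag{8}
$$

*where the sum is over non-backtracking walks from $u$ to $v$ in $G$ and converges absolutely.*

This is a form of the correspondence between heaps of cycles and non-backtracking walks used by Helmuth [12], building on Viennot [13]. A direct proof is in Supporting Materials A.

The coefficient $\zeta$ depends on the entire history of the walk. Nevertheless, when the walk is cut into three pieces, the pieces interact only in pairs once a few indices are specified.

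**Lemma 3.** *Fix $1\le t<t'\le\ell$. For a non-backtracking walk $\gamma=(e_1,\dots,e_\ell)$ from $u$ to $v$, put*

$$
P=(e_1,\dots,e_t),\qquad Q=(e_t,\dots,e_{t'}),\qquad R=(e_{t'},\dots,e_\ell).
$$

*Then*

$$
\zeta(\gamma)=\sum_\theta X_\theta(P,Q)\,Y_\theta(Q,R)\,W_\theta(R,P), \tag{9}
$$

*where $\theta$ ranges over a fixed set of size $O(\Delta^3\ell^3)$. Each factor takes values in $\{0,\pm1\}$ and is computable in time polynomial in $\Delta\ell$.*

The proof is in Supporting Materials B.

Message passing supplies the distribution from which we draw the walks. Since $Bh=h-\mathbf 1\le(1-1/\chi)h$, we have

$$
B^j\mathbf 1\le B^jh\le\chi e^{-j/\chi}\,\mathbf 1. \tag{10}
$$

Iterate $g\leftarrow\mathbf 1+Bg$ from $g=0$ for $j=\lceil\chi\ln\chi\rceil+1$ rounds, at a cost of $O(n\Delta^2)$ per round. The result satisfies

$$
1\le g_e\le\chi,\qquad Bg=g-\mathbf 1+B^j\mathbf 1\le g. \tag{11}
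$$

Hence

$$
M_{ee'}=B_{ee'}\,g_{e'}/g_e \tag{12}
$$

has row sums at most one. It defines a random non-backtracking walk that dies with the remaining probability. The same $g$ and $\chi$ serve for every subnetwork of $G$. Applying Lemma 1 to the random numbers that drive this walk gives the following.

**Lemma 4.** *Given $g$, distinct nodes $u,v$, and $0<\delta\le\frac12$, we can estimate $\langle s_us_v\rangle$ with bias at most $\delta^2$ and variance at most $\delta^2$, in expected time*

$$
O\bigl((\Delta\chi)^C\delta^{-2\omega_0/3}\bigr),
$$

*where $C$ is an absolute constant.*

This time does not depend on $n$. The main point of the proof, given in Supporting Materials C, is that the many possible junctions between the three pieces do not spoil the gain from matrix multiplication.

### E. Calculating the partition function

Number the edges $(u_i,v_i)$, $i=1,\dots,m$, and let $G_i$ contain the first $i$ of them. Adding the edges one at a time gives

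$$
Z=2^n\prod_{i=1}^m F_i\cosh J_i,\qquad F_i=1+\tau_i\langle s_{u_i}s_{v_i}\rangle_{G_{i-1}}. \tag{13}
$$

To control relative errors we need a lower bound on $F_i$. Let $\rho$ be $|\tau_i|$ times the sum of $|\tau^\gamma|$ over non-backtracking walks from $v_i$ to $u_i$ in $G_{i-1}$. Lemma 2 gives $F_i\ge1-\rho$.

Each such walk, followed by the directed edge $e=(u_i\to v_i)$, leads from $e$ back to $e$ without backtracking. Different sequences of these excursions give different walks. Therefore $\sum_{j\ge0}\rho^j\le\sum_{j\ge0}(B^j)_{ee}\le\chi$, and so

$$
F_i\ge1/\chi. \tag{14}
$$

The dimensionless energy and the entropy are

$$
U=-\sum_iJ_i\langle s_{u_i}s_{v_i}\rangle_G,\qquad S=\ln Z+U. \tag{15}
$$

## III. Results

### A. General pairwise models

**Theorem 1.** *Consider a model of the form (1) on any network. Suppose we are given $\sigma$ with $\operatorname{Var}f\le\sigma^2$ under $\prod_i\pi_i$, and $0<\varepsilon\le\sigma$. An unbiased estimate of $Z$ with root-mean-square error at most $\varepsilon$ can be computed in time*

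$$
O\bigl(n^6q^2(\sigma/\varepsilon)^{2\omega_0/3}\bigr).
$$

*Proof.* Use Lemma 1 with $L=n$, $r=3$, and $k=\lceil(n\sigma/\varepsilon)^{2/3}\rceil$. The variance is at most $n^2\sigma^2/(2k^3)\le\varepsilon^2$. The time follows from Eq. (7) and $\omega_0\le3$. ∎

In terms of $N=(\sigma/\varepsilon)^2$, the cost falls from $N$ to $N^{0.791}$, apart from the polynomial prefactor. For rational input the numbers involved have polynomially many digits, so the same exponent holds for bit operations.

To assess this exponent we use two standard, unproved hypotheses.

- The *clique hypothesis* [14] says that there is no $c<\omega/3$ such that, for all large fixed $\kappa$, cliques of size $\kappa$ in $q$-node graphs can be detected in randomized time $O(q^{c\kappa})$.
- The *hyperclique hypothesis* [15] says the same for 3-uniform hypergraphs, with $c<1$.

**Theorem 2.** *Suppose a randomized algorithm attains the error of Theorem 1 for all rational pairwise models, using $(\sigma/\varepsilon)^{\alpha}$ bit operations times a fixed polynomial in the input length.*

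*(a) Under the clique hypothesis, $\alpha\ge2\omega/3$.*

*(b) Even if the algorithm handles only $q=2$, it finds the size of the maximum cut of an $n$-node graph in randomized time $2^{\alpha n/2}n^{O(1)}$. Any $\alpha<2\omega/3$ would thus improve on Williams's bound $2^{\omega n/3+o(n)}$ [16].*

*(c) If the algorithm also handles three-spin factors, then $\alpha\ge2$ under the hyperclique hypothesis.*

*Proof.* Suppose $0\le f\le1$, so that $\operatorname{Var}f\le Z$. Suppose also that either $Z\le2^{-b}/8$ or $Z\ge2^{-b}$, for a given integer $b\geq1$. We first show how to decide which.

For each $j=0,\dots,b$, run the algorithm with $\sigma^2=2^{-j}$ and $\varepsilon=2^{-j}/32$, stopping it at its time bound. Take the median of $O(\log(b+1))$ runs. With probability at least $0.9$, every median for which $Z\le2^{-j}$ is within $2^{-j}/8$ of $Z$. Report the second case if, for some $j$, the median exceeds $2^{-j}/4$.

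In the first case all the variance bounds are valid and no median exceeds its threshold. In the second case, the median with $2^{-j-1}<Z\le2^{-j}$ does. The time is $2^{\alpha b/2}$ times a fixed polynomial in $b$ and the input length.

For (a), take $\kappa$ spins, each uniform on the nodes of a $q$-node graph. Join every pair of spins, with $\psi_{ij}$ equal to the adjacency matrix of the graph. Then $Z=0$ if there is no $\kappa$-clique, and $Z\ge q^{-\kappa}$ otherwise. The test takes time $O(q^{\alpha\kappa/2+C'})$ with $C'$ independent of $\kappa$. Letting $\kappa$ grow proves (a). Using indicators of hyperedges on all triples of spins proves (c).

For (b), suppose the maximum cut is known to be at most $c$. Take uniform binary spins and $f=2^{(n+3)(\mathrm{cut}(\mathbf s)-c)}$. The test with $b=n$ decides whether the maximum equals $c$. Try $c=m,m-1,\dots$ in turn, repeating each test to reduce its error probability. ∎

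Under these hypotheses, $2\omega/3$ is the limiting exponent for pairwise models, and no power saving is possible for general three-spin interactions.

### B. The Ising model on large networks

**Theorem 3.** *Consider the zero-field Ising model on a network with $n$ nodes and maximum degree $\Delta$. Let the couplings have either sign, with $|J_e|\le J_*$ for some $J_*\ge1$. Suppose $B$ has spectral radius below one, and let $\chi$ bound the entries of Eq. (2). For $0<\varepsilon\le1$, a randomized algorithm finds $\ln Z$, $U$, and $S$, all to additive error $\varepsilon$ with probability at least $0.9$, in expected time*

$$
O\Bigl((\Delta\chi J_*)^{C}\;n^{1+\omega_0/3}\,\varepsilon^{-2\omega_0/3}\Bigr),
$$

*where $C$ is an absolute constant.*

*In particular, for every fixed $\Delta\ge3$ and $\eta>0$, the time is $O(n^{1.791}\varepsilon^{-1.582})$ for all zero-field models satisfying Eq. (3).*

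*Proof.* We may assume $m\ge1$. Compute $g$, and put $\delta=\varepsilon/(100\chi J_*\sqrt m)$. Estimate each of the $2m$ correlations in Eqs. (13) and (15) independently using Lemma 4. Since $m\le\Delta n/2$, this takes the stated time.

By Eq. (14), the estimate of $F_i$ has relative bias at most $\chi\delta^2$. Its variance divided by its squared mean is at most $2\chi^2\delta^2$. By independence, the product of these estimates has relative bias at most $2\times10^{-4}\varepsilon^2$ and relative variance at most

$$
e^{2m\chi^2\delta^2}-1\le3\times10^{-4}\varepsilon^2 .
$$

By Chebyshev's inequality, the product is within a factor $1\pm\varepsilon/4$ of its mean with probability at least $0.99$. In that event the error in $\ln Z$ is at most $\varepsilon/2$.

The estimate of $U$ has bias at most $mJ_*\delta^2\le10^{-4}\varepsilon^2$ and standard deviation at most $J_*\sqrt m\,\delta\le\varepsilon/100$. Its error is thus at most $\varepsilon/2$ with probability at least $0.99$. Equation (15) then gives $S$.

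Finally, Eq. (3) with $\Delta\ge3$ allows $\chi=1/\eta$ and $J_*=1$. ∎

The distance to the threshold enters only through the polynomial prefactor. For instance, the time remains $n^{1.791+o(1)}\varepsilon^{-1.582}$ when $\Delta$ and $1/\eta$ grow as $n^{o(1)}$.

## IV. Discussion

We have shown that the combinations of samples counted in Ref. [7] can be made to reduce variance as independent samples would, up to the binomial factor in Eq. (5). For pairwise models they can also be summed faster than they can be listed. The result is a fixed-power improvement for importance sampling from product distributions, and for the zero-field Ising model throughout the region where $B$ has spectral radius below one.

Several ingredients have precedents. Averages over combinations of samples are Hoeffding's U-statistics [8], and Kuntz, Crucinio, and Johansen [9] developed them as product-form Monte Carlo estimators. Equation (4) can be read as a repeated use of martingale control variates [17], in the spirit of Halton's sequential Monte Carlo [18]. The three-way split in Eq. (6) is the device used for exact computation by Nešetřil and Poljak [19] and by Williams [16]. Sampling has been combined with fast matrix multiplication to approximate the number of small subgraphs [20, 21]. The use of independent estimates of the factors of $Z$ follows Refs. [5, 6].

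Our contribution is to cancel every term of the variance that decays more slowly than $k^{-3}$ while keeping the pairwise structure, for any number of variables. We have also shown that loop erasure has this structure.

The results have definite limits. Theorem 1 inherits the variance of importance sampling, which can be exponentially large relative to $Z^2$. Theorem 3 does not cover external fields. Nor does it cover the temperatures between the belief propagation threshold and the true transition of a loopy ferromagnet. The lower bounds of Theorem 2 concern general models and do not show that Theorem 3 is optimal. Finally, the prefactors are large, and we make no claim of a practical speedup.

The main open question is whether a fixed saving is possible throughout the uniqueness region of models with fields, such as the hard-core model. Their natural expansions branch, and we have no counterpart of Lemma 3 for them.

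## Supporting Materials

### A. Proof of the walk expansion

Here we prove Lemma 2. For a subnetwork $H$ of $G^*$, let $\Xi(H)$ be the sum, over all collections of node-disjoint cycles in $H$, of the product of their edge weights. The empty collection contributes 1.

The high-temperature expansion expresses $\langle s_us_v\rangle$ as a ratio of sums of $\prod_e\tau_e$ over edge sets of $G$. In the denominator all degrees are even. In the numerator exactly $u$ and $v$ have odd degree, and we add the two leaf edges to each such set.

Each of these edge sets extends uniquely, by edges within the paths of ports, to one in which every port has degree zero or two. Hence

$$
\langle s_us_v\rangle=\sum_{\lambda}\tau^\lambda\,\frac{\Xi(G^*-\lambda)}{\Xi(G^*)}, \tag{16}
$$

where $\lambda$ ranges over self-avoiding paths from $u^*$ to $v^*$, and $G^*-\lambda$ is obtained by deleting the nodes of $\lambda$.

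Run the stack procedure of Section II D on an arbitrary walk in $G^*$. Call the walk *admissible* if

1. every loop it closes has length at least three, and
2. whenever it closes a loop and then continues, its next step is along the first edge of that loop.

The *signed weight* of an admissible walk is the product of its edge weights times $(-1)^{\text{number of loops}}$.

An admissible walk never backtracks. After a push, backtracking would close a loop of length two. After a closure, the walk follows the first edge of the loop, which differs from the last.

Conversely, a non-backtracking walk that obeys condition 2 also obeys condition 1. A loop of length two cannot be closed just after a push, since that would be a backtrack. Nor can it be closed just after a closure, since the next node has then just been popped. Thus $\zeta(\gamma)\tau^\gamma$ is the signed weight of the lift if the lift is admissible, and zero otherwise.

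**Claim.** *Let $y$ be a node of $H$. Let $e$ be an edge of $G^*$ at $y$ such that every cycle of $H$ through $y$ uses $e$. Then, as a formal power series in the weights of the original edges, $\Xi(H-y)/\Xi(H)$ is the total signed weight of admissible closed walks at $y$ in $H$ that leave $y$ only along $e$. The empty walk is included.*

We use induction on the number of nodes of $H$. Separating out the cycle through $y$, if there is one, gives

$$
\frac{\Xi(H-y)}{\Xi(H)}=\sum_{j\ge0}(-\Lambda)^j,\qquad
\Lambda=\sum_{\Gamma\ni y}\tau^\Gamma\,\frac{\Xi(H-\Gamma)}{\Xi(H-y)}. \tag{17}
$$

The geometric series is well defined because every cycle contains an original edge.

Orient each cycle $\Gamma=(c_0,c_1,\dots,c_p,c_{p+1})$, with $c_0=c_{p+1}=y$, so that it starts along $e$. Put $H_i=H-\{c_0,\dots,c_{i-1}\}$. Then

$$
\frac{\Xi(H-\Gamma)}{\Xi(H-y)}=\prod_{i=1}^p\frac{\Xi(H_i-c_i)}{\Xi(H_i)}. \tag{18}
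$$

The node $c_i$ has at most three neighbors in $G^*$, and $c_{i-1}$ is absent from $H_i$. Every cycle of $H_i$ through $c_i$ therefore uses the edge $c_ic_{i+1}$. For $i=p$ there is no such cycle. By induction, the $i$th factor is the signed weight of admissible closed walks at $c_i$ in $H_i$ that leave $c_i$ only toward $c_{i+1}$.

Insert one such walk at each $c_i$. The result is an admissible walk that leaves $y$ along $e$ and ends at its first return to $y$.

Every admissible walk of this kind arises exactly once. The cycle $\Gamma$ is the last loop it closes. The insertion at $c_i$ is the portion between the last push of $c_i$ and the last visit to $c_i$. This portion avoids the nodes below $c_i$ on the stack, and condition 2 forces all its departures from $c_i$ to agree with the final departure toward $c_{i+1}$.

Closing $\Gamma$ contributes one further minus sign, so these first-return walks have total signed weight $-\Lambda$. Concatenating $j$ of them gives the $j$th term of Eq. (17). This proves the claim.

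Now telescope the ratio in Eq. (16) along $\lambda$, as in Eq. (18), and apply the claim at each node. The two leaves lie on no cycle and contribute factors of 1. The same insertion produces each admissible walk from $u^*$ to $v^*$ exactly once, with $\lambda$ as its final stack. This proves Eq. (8) as an identity of formal power series.

Since $|\zeta|\le1$, the series converges absolutely when $B$ has spectral radius below one. We may therefore multiply the identity by the polynomial $\Xi(G^*)$ and evaluate it at the given weights. Finally, $\Xi(G^*)=Z/(2^n\prod_e\cosh J_e)>0$, so we may divide by it again. ∎

### B. Proof of the three-piece factorization

Here we prove Lemma 3. Let the lift be $y_0,\dots,y_T$, where $T=O(\Delta\ell)$. Suppose its traversal of $e_t$ goes from $y_p$ to $y_{p+1}$, and its traversal of $e_{t'}$ goes from $y_{p'}$ to $y_{p'+1}$. The pieces $P$, $Q$, and $R$ determine, respectively,

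$$
(y_0,\dots,y_{p+1}),\qquad(y_p,\dots,y_{p'+1}),\qquad(y_{p'},\dots,y_T).
$$

The stack at time $i$ means the stack after $y_i$ has been processed. Let $d$ be its minimum height during the times $p,\dots,p'$, and let $j$ be the last of these times at which the height is $d$.

Call the stack at time $j$ the *base*. It consists of the bottom $d$ nodes of the stack at time $p$, so it is determined by $P$ and $d$. Its top node is $y_j$.

Let $j'$ be the first time after $p'$ at which the walk visits the base, or $T+1$ if it never does. The walk also avoids the base during $j<i\le p'$, since a visit would reduce the height to at most $d$. Consequently, for $j<i<j'$, the stack is the base followed by the loop erasure of $(y_{j+1},\dots,y_i)$. Throughout this period the node directly above the base is $y_{j+1}$.

Let $\theta$ record four items:

- the height $d$;
- the offset $j-p$;
- which of the at most three neighbors of $y_j$ is $y_{j+1}$;
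- the offset $j'-p'$.

These range over $O(\Delta^3\ell^3)$ values. For a proposed $\theta$, define the three factors as follows. A factor is zero if an item it uses is out of range.

The pair $(P,Q)$ determines the true values of the first three items and all $z_i$ with $i\le p'$. Let $X_\theta(P,Q)$ be $\prod_{i\le p'}z_i$ if those three items are correct, and zero otherwise.

Let $Y_\theta(Q,R)$ be $\prod_{p'<i<j'}z_i$, computed by running the stack procedure on the walk that starts at $y_{j+1}$. Given the two offsets, this uses only $Q$ and $R$.

Given $d$, the pair $(P,R)$ determines the base and the true value of the last item. Let $W_\theta(R,P)$ be zero if that item is wrong. Otherwise let it be $\prod_{i\ge j'}z_i$, computed by processing $y_{j'},y_{j'+1},\dots$ from a stack consisting of the base followed by $y_{j+1}$. The node $y_{j+1}$ is read from the third item of $\theta$. For the true $\theta$ this gives the correct factors, because step $j'$ consults only the node directly above $y_{j'}$ and then discards everything above $y_{j'}$.

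Exactly one $\theta$ passes the checks in both $X_\theta$ and $W_\theta$. For that value, the three factors multiply to $\prod_iz_i=\zeta(\gamma)$. Each factor requires only running the stack procedure on $O(\Delta\ell)$ nodes a bounded number of times. ∎

### C. Calculation of the correlations

Here we prove Lemma 4.

**The estimator.** Put

$$
L=\lceil\chi\ln(\Delta\chi/\delta^2)\rceil,\qquad k=\lceil L(\Delta\chi/\delta)^{2/3}\rceil .
$$

By Eq. (10), walks with more than $L$ edges contribute at most $\Delta\chi e^{-L/\chi}\le\delta^2$ to Eq. (8). Omitting them is the only source of bias.

For each $\ell\le L$, generate a walk from independent uniform numbers $\xi_1,\dots,\xi_\ell$. The number $\xi_1$ selects each edge out of $u$ with probability $1/\Delta$. For $i\ge2$, the number $\xi_i$ selects $e_i$ with probability $M_{e_{i-1}e_i}$, through a fixed partition of $[0,1]$ attached to $e_{i-1}$. With the remaining probability the walk dies.

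For a given walk $\gamma=(e_1,\dots,e_\ell)$, let $I_i$ indicate that $\xi_i$ selects $e_i$ from $e_{i-1}$, or from $u$ if $i=1$. Define

$$
f_\ell(\xi)=\sum_\gamma\Bigl[\Delta\,\tau_{e_1}\frac{g_{e_1}}{g_{e_\ell}}\prod_{i\ge2}\operatorname{sgn}\tau_{e_i}\Bigr]\zeta(\gamma)\prod_{i=1}^\ell I_i, \tag{19}
$$

where the sum is over non-backtracking walks of length $\ell$ from $u$ to $v$.

At most one term is nonzero, so $|f_\ell|\le\Delta\chi$. By Eq. (12), $\mathbb Ef_\ell$ is the contribution of length $\ell$ to Eq. (8). Apply Lemma 1 with $r=3$ independently to each $f_\ell$, and add the results. The total variance is at most $L^3(\Delta\chi)^2/(2k^3)\le\delta^2$.

It remains to bound the time. Terms of Eq. (4) with fewer than two cuts need only $k^2$ evaluations, each polynomial in $\Delta L$. We therefore fix $\ell$ and two cuts $t<t'$. There are at most $L^3$ such choices.

**A bound on column sums.** For $j\geq1$, reverse a walk counted by $(B^j)_{ee'}$. Dropping the factor $|\tau_{e'}|\le1$, and allowing at most $\Delta$ choices for $e$, gives

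$$
\sum_e(B^j)_{ee'}\le\Delta\,(B^{j-1}\mathbf 1)_{\bar e'},
$$

where $\bar e'$ is the reverse of $e'$. Since $(M^j)_{ee'}\le\chi(B^j)_{ee'}$, it follows that for every $e'$,

$$
\sum_{j\ge0}\sum_e(M^j)_{ee'}\le\chi(1+\Delta\chi)=:K. \tag{20}
$$

**Three lists.** In Eq. (19), the operator $D_tD_{t'}$ replaces $I_t$ by $I_t-\mathbb EI_t$, and likewise for $I_{t'}$. The required sum over samples is therefore a sum over triples $(P,Q,R)$ with matching junction edges, taken from three weighted lists. Pieces are listed with multiplicity.

*First pieces.* Each sample of the first kind fixes $e_1,\dots,e_{t-1}$ and gives a weight to each of at most $\Delta$ choices of $e_t$. Let $a_e$ be the number of listed pieces ending in $e$. Then

$$
\sum_ea_e\le\Delta k. \tag{21}
$$

*Middle pieces.* For each starting edge $e$, each sample of the second kind likewise gives at most $\Delta$ weighted pieces. Let $b_{ee'}$ be the number running from $e$ to $e'$. A piece ending in $e'$ has one of at most $\Delta$ penultimate edges, and it reaches that edge by ordinary steps of $M$. Equation (20) therefore gives

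$$
\sum_{e'}b_{ee'}\le\Delta k,\qquad\mathbb E\sum_eb_{ee'}\le\Delta Kk. \tag{22}
$$

We actually generate these pieces only for edges with $a_e>0$, so at most $(\Delta k)^2$ are generated.

*Last pieces.* For each starting edge $e'$, each sample of the third kind determines at most one piece. Only pieces that end at $v$ matter. We find them by searching backward from the edges into $v$ at step $\ell$. At each edge found, we test which of its fewer than $\Delta$ predecessors the sample sends to it.

By Eq. (20), this search finds at most $\Delta K$ pairs of an edge and a step number per sample, in expectation. If $c_{e'}$ is the number of listed pieces starting in $e'$, then

$$
\mathbb E\sum_{e'}c_{e'}\le\Delta Kk. \tag{23}
$$

**The matrix products.** Sort the lists by their junction edges. Consider a pair $(e,e')$ for which $a=a_e$, $b=b_{ee'}$, and $c=c_{e'}$ are all positive.

The list weights and the bracket in Eq. (19) are products of factors belonging to single pieces. By Lemma 3, the contribution of $(e,e')$ is therefore a sum over $\theta$ of traces of products of three matrices, of sizes $a\times b$, $b\times c$, and $c\times a$.

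Choose $\omega_1$ with $\omega<\omega_1<\omega_0$. Cut the matrices into squares of side $\mu=\min(a,b,c)\le\Delta k$, padding with zeros if necessary. Each trace then takes

$$
O\bigl(abc\,\mu^{\omega_1-3}\bigr)=O\bigl((ab+bc+ca)\,(\Delta k)^{\omega_1-2}\bigr)
$$

operations. Building the matrices takes $ab+bc+ca$ times a polynomial in $\Delta L$.

The middle and last lists come from independent samples. Equations (21)–(23) thus give

$$
\mathbb E\sum_{e,e'}\bigl(a_eb_{ee'}+b_{ee'}c_{e'}+c_{e'}a_e\bigr)\le3(\Delta Kk)^2 .
$$

Summing over $\theta$, the cuts, and $\ell$, the expected time is $(\Delta\chi L)^{O(1)}k^{\omega_1}$. We now substitute the values of $L$ and $k$. The powers of $\ln(1/\delta)$ are absorbed by the gap between $\omega_1$ and $\omega_0$, which leaves $O\bigl((\Delta\chi)^C\delta^{-2\omega_0/3}\bigr)$. ∎
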